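# Sharp Limits for Counting the Shocks in Approximate Dynamic Factor Models with State Space Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace estimation of an approximate dynamic factor model requires the number $q$ of common shocks. It is often read off the eigenvalues of the innovation variance of the $r$ static factors. We determine how large these eigenvalues must be, in the worst case, for any method to find $q$ from $N$ series.

For strong factors generated by a uniformly stable state space system of order at most $n$, the boundary between $q-1$ and $q$ shocks is of order $N^{-1/m}$, where $m=\min(q,n+q-r)$, whenever both numbers of shocks can occur. Below the boundary two Gaussian models have the same distribution, so that even an infinitely long sample does not help. Above it, under stationarity and moment conditions, a regularized determinant finds $q$ with any prescribed error probability from a number of periods that does not grow with $N$.

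Without restrictions on the order or a lower bound on the factor variance, we obtain an exact formula for the number of shocks that the idiosyncratic component can absorb. If the factor spectrum is bounded by one and the idiosyncratic spectrum by $\Psi$, then $q$ shocks with innovation eigenvalue $\omega$ are all safe from absorption if and only if $N>\Psi\omega^{-q}$.

*Keywords:* approximate dynamic factor models, number of shocks, state space systems, minimax lower bounds

## 1. Introduction

Approximate dynamic factor models explain the co-movement of many time series by a few common shocks. In state space form the observations $y_t\in\mathbb R^N$ satisfy

$$y_t=\Lambda F_t+\xi_t,\qquad F_t=Cx_t+Du_t,\qquad x_{t+1}=Ax_t+Bu_t. \tag{1}$$

Here $F_t\in\mathbb R^r$ contains the static factors, $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^q$ contains the shocks and $\xi_t$ is idiosyncratic. The innovation variance $\Omega=DD'$ has rank $q$. We denote its non-zero eigenvalues by $\omega_1\ge\dots\ge\omega_q$.

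Bauer (n.d.) estimates (1) by applying canonical variate analysis to principal components. For a fixed stationary system, given integers $r,q,n$ and $T/N^2\to0$, he obtains the error bound $Q_T=\sqrt{\log\log T/T}$. In his Section 6.4 he suggests finding $q$ by thresholding an estimate of $\Omega$ with this bound, and he concludes that better methods for choosing the integers are needed.

This paper asks how much better any method can be. Averaging over the cross section leaves noise of variance $1/N$ in the factors. One may therefore expect every shock with $\omega_q\gg 1/N$ to be detectable. We show that the worst-case boundary is instead

$$\omega_q\asymp N^{-1/m},\qquad m=\min(q,\,n+q-r). \tag{2}$$

This holds for $q\ge2$ and $n>r-q$, over uniformly stable systems with strong static factors and stationary idiosyncratic noise subject to moment bounds. For $N=T$ and $m\ge3$ the boundary is polynomially larger than $Q_T$. Bauer's bound concerns a fixed system and is not contradicted, but no estimator of $\Omega$ attains it uniformly over this class.

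The reason is that noise of variance $1/N$ limits only the *product* of the innovation eigenvalues. Lead-lag relations between the factors can spread one very small number evenly over $m$ eigenvalues. Theorem 1 gives the exact extent of this effect under spectral bounds. Theorem 2 proves (2) and treats errors of more than one shock. Theorem 3 gives an estimator attaining (2) without knowledge of $q$. Theorem 4 shows that a common threshold for the eigenvalues can fail even when all shocks are strong at every frequency.

Estimators and tests for $q$ based on prediction errors are due to Bai and Ng (2007), Amengual and Watson (2007), Breitung and Pigorsch (2013) and, for VAR(1) factors, Carlini, Rubin and Vallarino (2025). Hallin and Liška (2007), Onatski (2009) and Avarucci et al. (2022) use the spectrum instead. These papers analyze particular procedures. Limits caused by weak loadings are studied by Onatski (2012) and Zhu (2019). Farnè (2026) studies the distance of a covariance matrix from the models with one factor fewer. In Theorem 2 the static factors are strong, and the lower bound remains valid when $\Lambda$ is known. We are not aware of an earlier lower bound of the form (2), or of the formula in Theorem 1.

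Several tools are borrowed. Our construction adds delays to the plane rotations that produce triangular matrices with prescribed diagonal and singular values (Horn, 1954; Jiang, Hager and Li, 2008). Tsiamis and Pappas (2021) used chains of weakly coupled states to obtain exponential lower bounds for a different identification problem. The link between the spectral rank and the small-noise behavior of a log-determinant is familiar in information theory (Geiger and Koch, 2019). To estimate the factors we use a form of covariance differencing (Paulraj and Kailath, 1986).

Section 2 states the assumptions. Section 3 contains an explicit example and the exact formula, and Section 4 the boundary for systems of given order. Section 5 deals with the estimation of $q$ and Section 6 with integrated factors. Section 7 concludes. The theorems are proved in the appendix.

## 2. Model set

Throughout, $F_t$ and $\xi_t$ are independent, zero mean, wide sense stationary processes, and $\Lambda'\Lambda=NI_r$. Bauer normalizes a block of $\Lambda$ instead. For strong loadings the two normalizations differ by a well-conditioned change of basis.

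Integrals are taken over the unit circle with total mass one, and spectral densities are scaled such that $\int f_F=\mathbb EF_tF_t'$. Eigenvalues $\lambda_j(\cdot)$ are ordered decreasingly, and $\preceq$ is the positive semidefinite order. We write $\Omega[f]$ for the innovation variance belonging to the density $f$, and $\delta=\Psi/N$.

Fix integers $r\ge2$, $n\ge1$ and constants $0<\rho<1$, $0<\gamma\le1/(4r)$, $\mu\ge r(r+2)$ and $\Psi>0$.

**Assumption 1 (Factors).** *The process $F_t$ is the stationary solution of (1), with a not necessarily minimal state of dimension $n$.*

*(I) The matrix $D$ has full column rank, and $Du_t$ is the linear innovation of $F_t$.*

*(II) The eigenvalues of $A$ have modulus at most $\rho$. Moreover $f_F\preceq I_r$ and $\mathbb EF_tF_t'\succeq\gamma I_r$.*

*(III) The shocks form a stationary martingale difference sequence with conditional variance equal to the identity and $\mathbb E\|u_t\|^4\le\mu$.*

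**Assumption 2 (Idiosyncratic component).** *For all $s,t$ we have $\mathbb E\xi_t\xi_t'\preceq\Psi I_N$ and $\operatorname{Var}(\xi_s'\xi_t)\le\mu\Psi^2N$.*

Zeros of the transfer function $b(z)=D+zC(I-zA)^{-1}B$ on the unit circle are allowed. For Gaussian $\xi_t$ the second bound in Assumption 2 follows from the first, whatever the serial correlation. Note also that Assumption 1 forces $r\le n+q$.

The letters $M$ and $\kappa$ denote positive constants that depend only on $r,n,\rho,\gamma,\mu,\Psi$ and may change between occurrences.

## 3. Hiding shocks in the idiosyncratic component

Suppose that two factor densities satisfy $f_1=f_0+\Sigma$ for a constant matrix with $0\preceq\Sigma\preceq\delta I_r$. Then

$$\Lambda f_1\Lambda'+(\Psi I_N-\Lambda\Sigma\Lambda')=\Lambda f_0\Lambda'+\Psi I_N. \tag{3}$$

Each side describes a Gaussian factor model with serially independent idiosyncratic noise satisfying Assumption 2. The two models give the same distribution of $(y_t)_{t\in\mathbb Z}$. The question is how much $\Omega[f_1]$ and $\Omega[f_0]$ can differ.

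**Example 1.** Let $r=q\ge3$, $0<\omega<1$ and $\sigma=\sqrt\omega$. With standard Gaussian shocks define

$$F_{1,t}=\sigma u_{1,t}+F_{2,t-1},\qquad F_{j,t}=\sigma u_{j,t}+u_{j-1,t-1},\quad j=2,\dots,q.$$

The transfer function is a polynomial with constant determinant, so $\Omega=\omega I_q$. One checks that $\mathbb EF_tF_t'\succeq\frac34I$ and $f_F\preceq16I$ for all $q$ and $\omega$.

Put $\sigma_j^2=\omega(1-\omega^{q-j})/(1-\omega^{q-j+1})$ and consider

$$\tilde F_{1,t}=\sigma_1u_{1,t}+\tilde F_{2,t-1},\qquad \tilde F_{j,t}=\sigma_ju_{j,t}+\frac{\sigma}{\sigma_{j-1}}u_{j-1,t-1},\quad j=2,\dots,q.$$

Since $\sigma_q=0$, this system has $q-1$ shocks. Its first $q-1$ rows again have constant determinant. Its non-zero innovation eigenvalues are therefore $\sigma_1^2,\dots,\sigma_{q-1}^2$, and they lie in $[\omega/2,\omega]$.

We have $\sigma_j^2+\omega/\sigma_{j-1}^2=1+\omega$. Hence all covariances of $(F_{1,t}-F_{2,t-1},F_{2,t},\dots,F_{q,t})$ agree with their counterparts for $\tilde F$, except for the variance of the first coordinate. There the difference is

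$$\tau=\omega-\sigma_1^2=\omega^q\frac{1-\omega}{1-\omega^q}\le\omega^q .$$

It follows that $f_F=f_{\tilde F}+\tau e_1e_1'$. By (3), the two systems cannot be told apart as long as $N\le\Psi\omega^{-q}$.

Both systems belong to the most favorable case of Bauer's Assumption 2. Let $D^\dagger$ invert the heading square block of $D$ and ignore the remaining row, if there is one. For a minimal realization $A$ is nilpotent, and so $\det(I-z(A-BD^\dagger C))=\det(D^\dagger b(z))=1$. Thus $A-BD^\dagger C$ is nilpotent.

The two innovation variances differ by $\omega$ in their last diagonal entry. For $N>\Psi$ and $\omega=(\Psi/N)^{1/q}$, every estimator of $\Omega$ therefore has an error of at least $\frac12(\Psi/N)^{1/q}$, with probability at least one half, in one of the two models.

The first theorem determines the worst case for any given $\Omega$. It uses spectral bounds in place of Assumptions 1 and 2. For $N>\Psi$ let

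$$q_*(\Omega)=\left\lceil\frac{\sum_{j=1}^q\log^+(N\omega_j/\Psi)}{\log(N/\Psi)}\right\rceil,\qquad \log^+=\max(\log,0). \tag{4}$$

**Theorem 1.** *Let $N>\Psi$, $\Lambda'\Lambda=NI_r$ and $0\preceq\Omega\preceq I_r$.*

*(I) Let $y_t=\Lambda F_t+\xi_t$ with $f_F\preceq I_r$, $\Omega[f_F]=\Omega$ and $f_\xi\preceq\Psi I_N$. Suppose that $f_y$ is also the sum of a density of rank at most $\tilde q$ and a density bounded by $\Psi I_N$. Then $\tilde q\ge q_*(\Omega)$.*

*(II) There is a Gaussian model as in (I) that has the same distribution as a model with exactly $q_*(\Omega)$ shocks. Both models have loadings $\Lambda$, finite moving average factors, and serially independent idiosyncratic noise with variance bounded by $\Psi I_N$.*

If all $\omega_j$ equal $\omega$, then $q_*=q$ if and only if $N>\Psi\omega^{-q}$. The required cross section is thus exponential in the number of shocks. As an illustration take $\Psi=1$, $\omega=1/4$ and $q=7$, the number of shocks reported by Stock and Watson (2005). With $N=128$ series, five shocks may reproduce the distribution of the data exactly. To exclude every reduction one needs $N>16384$.

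## 4. The boundary for systems of given order

The systems in Theorem 1 may have weak static factors, and their order is not prescribed. We now impose Assumptions 1 and 2. For integers $1\le k<q\le r$ consider the hypotheses

$$H_0:\ \text{at most } q-k \text{ shocks},\qquad H_1(\omega):\ \text{exactly } q\text{ shocks and }\omega_q\ge\omega .$$

We assume $n\ge r-q+k$, as otherwise $H_0$ is empty. Define

$$\nu=\left\lfloor\frac{n+q-r}{k}\right\rfloor,\qquad a=\max\left\{\frac kq,\frac1\nu\right\}. \tag{5}$$

**Theorem 2.** *Consider the models satisfying Assumptions 1 and 2.*

*(I) Suppose that*

$$k\nu\le q\qquad\text{or}\qquad n\ge r+k-\gcd(k,q). \tag{6}$$

*Then for every $N\ge r$ and every $\Lambda$ there are Gaussian models in $H_0$ and in $H_1(\kappa N^{-a})$ with the same distribution of $(y_t)_{t\in\mathbb Z}$. Both have loadings $\Lambda$ and serially independent idiosyncratic noise with variance between $\Psi I_N/2$ and $\Psi I_N$. In the model from $H_0$, the density $f_F$ has $q-k$ eigenvalues of size at least $1/(6r^2)$ at every frequency.*

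*(II) For every $\alpha>0$ there is a constant $M_\alpha$ with the following property, whether or not (6) holds. For all $N\ge r$ and $T\ge M_\alpha$ there is a test of $H_0$ against $H_1(M_\alpha N^{-a})$, based on $y_1,\dots,y_T$, whose error probabilities are uniformly at most $\alpha$.*

Condition (6) always holds for $k=1$. In that case $a=1/m$, which proves (2) for all admissible $r,q,n$. It also holds for $k=2$, for $k$ dividing $q$, for $n\le r$ and for $n\ge r+k-1$. For $k\ge3$ this leaves at most $k-2$ orders for which we do not determine the exact exponent.

The sample size does not enter the boundary. Up to constants, a bounded number of periods is as informative as the entire path.

**Remark 1.** The effect requires dynamics richer than a VAR(1). If $F_t=\Phi F_{t-1}+Du_t$ satisfies Assumption 1, then $\|\Phi\|\le\gamma^{-1/2}$ and hence $\lambda_q(f_F)\ge\omega_q/(1+\gamma^{-1/2})^2$. In this subclass (3) can remove a shock only if $\omega_q\le M/N$.

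## 5. Choosing $q$

Formula (4) suggests using the determinant of the innovation variance. The following procedure takes as inputs $r$, the order bound $n$, a regularization constant $0<\epsilon<1$ and a constant $K$. Let $T_0=\lfloor T/3\rfloor\ge3r+2n$.

1. Split the sample into three consecutive blocks $Y_i\in\mathbb R^{T_0\times N}$ and set $S_i=Y_iY_i'/(NT_0)$.
2. Let $\hat P$ project onto the $2r$ leading left singular vectors of $S_2-S_3$. Let $\hat U$ contain the $r$ leading left singular vectors of $(S_1-S_2)(I-\hat P)$. Denote the rows of $\sqrt{T_0}\,\hat U$ by $\hat F_t'$.
3. With $\hat Z_t=(\hat F_t',\dots,\hat F_{t-n}')'$ compute $\hat\Gamma=(T_0-n)^{-1}\sum_{t=n+1}^{T_0}\hat Z_t\hat Z_t'$.
4. Let $\hat\Omega_\epsilon$ be the $r\times r$ Schur complement of the lagged block in $\hat\Gamma+\epsilon I$.
5. Let $\hat q$ be the smallest $j\in\{0,\dots,r\}$ with $\det\hat\Omega_\epsilon\le K\epsilon^{r-j}$, and $\hat q=r$ if there is none.

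The differences in step 2 cancel the idiosyncratic autocovariances. This is why we need no condition on the relative size of $N$ and $T$. Step 4 yields a regularized residual variance of an autoregression with $n$ lags.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $q$ shocks, and let $m=\min(q,n+q-r)$. There is a constant $M$ such that, for all $K\ge M$ and $0<\epsilon<1$, the following statements hold with probability at least $1-M/T-M/(N\epsilon)$.*

*(I) $\hat q\le q$.*

*(II) $\displaystyle \hat q\ge\frac{\sum_{j=1}^q\log^+(\omega_j/\epsilon)-\log(MK)}{\log(1/\epsilon)}$.*

*(III) $\hat q=q$ if at least one of the numbers $\omega_1\cdots\omega_q$, $\ \omega_q^m$ and $\inf_{|z|=1}\lambda_q(f_F(z))^q$ exceeds $MK\epsilon$.*

Take $\epsilon$ to be a large multiple of $1/N$. Then (II) reproduces (4) up to bounded terms in the numerator and denominator, and (III) attains (2). The choice $\epsilon=(\log N)/N$, $K=\log N$ requires no knowledge of the constants and loses only a logarithmic factor. It is consistent for every fixed system as $N,T\to\infty$ at arbitrary rates.

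The last condition in (III) covers shocks that are strong at every frequency. Even for such shocks, counting the innovation eigenvalues above a common threshold can fail, and it can do so without any sampling error.

**Theorem 4.** *Let $r=n=4$. For all large $N$ there are two Gaussian models satisfying Assumptions 1 and 2, with two and three shocks respectively, that have the following properties.*

*(I) In both, $\xi_t$ is i.i.d. $\mathcal N(0,\Psi I_N)$, the density $f_F$ has constant rank, and its non-zero eigenvalues are at least $1/96$.*

*(II) The third eigenvalue of the innovation variance of $\Lambda'y_t/N$ is at least $\kappa N^{-1/3}$ in the model with two shocks and at most $MN^{-1/2}$ in the model with three shocks.*

In these models $\Lambda'y_t/N$ is a well-conditioned transformation of the population principal components. The spurious third eigenvalue in the first model exceeds the genuine one in the second by a factor of order at least $N^{1/6}$. Every deterministic threshold therefore miscounts in one of the two models when $N$ is large. By Theorem 3, $\hat q$ is consistent in both.

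## 6. Integrated static factors

Let $F_t$ follow the $I(1)$ system of Bauer's Assumption 4, with $A=\operatorname{diag}(I_c,A_\bullet)$ and $C=(C_1,C_\bullet)$, and let $\xi_t$ remain stationary. Then

$$\Delta F_t=Du_t+(CB-D)u_{t-1}+C_\bullet(A_\bullet-I)x_{\bullet,t-1}.$$

This is a stable system of order at most $n+r$. Its transfer function $(1-z)b(z)$ has full column rank in the open unit disc, so its innovation variance is still $DD'$. The process $\Delta\xi_t$ satisfies Assumption 2 with $4\Psi$ in place of $\Psi$.

If $\Delta F_t$ satisfies the bounds in Assumption 1, Theorem 3 thus applies to $\Delta y_t$ with order bound $n+r$, and hence with $m=q$. The number $c$ of common trends need not be known. Over-differencing causes bias in subspace estimates (Bauer, 2025), but its spectral zeros do not impair this guarantee.

A common trend also need not remove the obstruction. In Example 1 replace the second coordinate of $F_t$ and of $\tilde F_t$ by its partial sums. Both systems now have one common trend and unchanged matrices $D$. They still differ by white noise of variance $\tau$ in the first coordinate, and so remain indistinguishable for $N\le\Psi\omega^{-q}$.

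## 7. Conclusions

Over uniformly stable state space systems with strong factors, the smallest innovation eigenvalue needed to guarantee a correct count of the shocks is of order $N^{-1/\min(q,n+q-r)}$. No refinement of the estimation method and no increase in the sample size improves this order. A regularized determinant attains it.

These are worst-case statements, and the least favorable systems change with $N$. The lower bounds use the cross-correlation permitted in approximate factor models, and we make no claim for exactly diagonal idiosyncratic variances. The exact exponent when (6) fails, and a practical calibration of $\epsilon$ and $K$, remain open.

## References

Amengual, D., Watson, M.W. (2007). Consistent estimation of the number of dynamic factors in a large N and T panel. Journal of Business & Economic Statistics 25, 91–96.

Avarucci, M., Cavicchioli, M., Forni, M., Zaffaroni, P. (2022). The main business cycle shock(s): frequency-band estimation of the number of dynamic factors. CEPR Discussion Paper 17281.

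Bai, J., Ng, S. (2007). Determining the number of primitive shocks in factor models. Journal of Business & Economic Statistics 25, 52–60.

Bauer, D. (n.d.). Using subspace algorithms for the estimation of linear state space models in the context of approximate dynamic factor models. Draft, Bielefeld University.

Bauer, D. (2025). Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

Breitung, J., Pigorsch, U. (2013). A canonical correlation approach for selecting the number of dynamic factors. Oxford Bulletin of Economics and Statistics 75, 23–36.

Carlini, F., Rubin, M., Vallarino, P. (2025). New rank-based tests and estimators for common primitive shocks. Tinbergen Institute Discussion Paper 2025-016/III.

Farnè, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.

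Geiger, B.C., Koch, T. (2019). On the information dimension of stochastic processes. IEEE Transactions on Information Theory 65, 6496–6518.

Hallin, M., Liška, R. (2007). Determining the number of factors in the general dynamic factor model. Journal of the American Statistical Association 102, 603–617.

Horn, A. (1954). On the eigenvalues of a matrix with prescribed singular values. Proceedings of the American Mathematical Society 5, 4–7.

Jiang, Y., Hager, W.W., Li, J. (2008). The generalized triangular decomposition. Mathematics of Computation 77, 1037–1056.

Lindquist, A., Picci, G. (2015). Linear Stochastic Systems. Springer, Berlin.

Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. Econometrica 77, 1447–1479.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. Journal of Econometrics 168, 244–258.

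Paulraj, A., Kailath, T. (1986). Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields. IEEE Transactions on Acoustics, Speech, and Signal Processing 34, 13–20.

Stock, J.H., Watson, M.W. (2005). Implications of dynamic factor models for VAR analysis. NBER Working Paper 11467.

Tsiamis, A., Pappas, G.J. (2021). Linear systems can be hard to learn. Proceedings of the 60th IEEE Conference on Decision and Control.

Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. Biometrika 50, 129–134.

Wiener, N., Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. Acta Mathematica 98, 111–150.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A. Preliminary Lemmas

We use four classical facts.

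* **(F1)** The number $v'\Omega[f]v$ is the infimum of $\int hfh^*$ over row polynomials $h$ with $h(0)=v'$. Hence $f\mapsto\Omega[f]$ is monotone and positively homogeneous.
* **(F2)** $\log\det\Omega[f]=\int\log\det f$ (Wiener and Masani, 1957).
* **(F3)** The output of a stable state space system driven by white noise has an innovation form with the same $A$ and $C$, obtained by projecting the state onto the past of the output. The number of shocks equals the almost everywhere rank of the density (Lindquist and Picci, 2015).
* **(F4)** If the covariances at lags $0,\dots,n$ form a positive definite block Toeplitz matrix, the Yule–Walker autoregression of order $n$ is stable and reproduces these covariances (Whittle, 1963).

The first lemma is the construction behind the lower bounds.

**Lemma 1.** *Let $0<\tau<1$, let $1\le l<d$ be integers, and let $\omega_1,\dots,\omega_d\in(\tau,1]$ have product $\tau^l$. There is a $d\times d$ spectral density $\Pi$, equal to an orthogonal projection of rank $d-l$ at every frequency, with the following properties.*

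*(I) $\Omega[\tau I+(1-\tau)\Pi]=\operatorname{diag}(\omega_1,\dots,\omega_d)$.*

*(II) $\Pi$ is the density of the output of a system of order $d-1$ with nilpotent $A$.*

*(III) If $\gcd(l,d)=1$ and all $\omega_j=\tau^{l/d}$, then as $\tau\to0$ the function $\Pi$ converges uniformly to a constant diagonal projection.*

*Proof.* We first define numbers $s_j\in\{\tau,1\}$ and $\theta_j$. Start with $s_1=\theta_1=1$ and set, for $j<d$,

$$s_{j+1}=\begin{cases}\tau,&\omega_j<\theta_j,\\1,&\omega_j\ge\theta_j,\end{cases}\qquad\theta_{j+1}=\frac{\theta_js_{j+1}}{\omega_j}.$$

By induction $\theta_j\in(\tau,1]$. If $l'$ of the $s_j$ equal $\tau$, then $\theta_d/\omega_d=\tau^{l'-l}$. This ratio lies strictly between $\tau$ and $1/\tau$. Hence $l'=l$ and $\theta_d=\omega_d$.

As $\omega_j$ lies between $\theta_j$ and $s_{j+1}$, there is $\phi_j\in[0,\pi/2]$ with

$$\theta_j\cos^2\phi_j+s_{j+1}\sin^2\phi_j=\omega_j. \tag{A.1}$$

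Let $R_j$ be the rotation with first row $(\cos\phi_j,\sin\phi_j)$. Take independent Gaussian white noises $w_{j,t}$ with variances $s_j$ and define

$$\zeta_{1,t}=w_{1,t},\qquad\begin{pmatrix}g_{j,t}\\\zeta_{j+1,t}\end{pmatrix}=R_j\begin{pmatrix}\zeta_{j,t}\\w_{j+1,t}\end{pmatrix}\quad(j<d),\qquad g_{d,t}=\zeta_{d,t}.$$

Then $g_t=Ow_t$ for an orthogonal matrix $O$. Its variance is $\tau I+(1-\tau)\Pi_0$, where $\Pi_0=O\operatorname{diag}(1\{s_j=1\})O'$ is a projection of rank $d-l$.

Now delay the coordinates by setting $G_{j,t}=g_{j,t-j+1}$. The density of $G_t$ is $\tau I+(1-\tau)\Pi$, where

$$\Pi(z)=Z(z)\Pi_0Z(z)^*,\qquad Z(z)=\operatorname{diag}(1,z,\dots,z^{d-1}).$$

(I) Suppose that $\zeta_{j,t}$ has conditional variance $\theta_j$ given $g_{1,t},\dots,g_{j-1,t}$. This is true for $j=1$. The pair $(\zeta_{j,t},w_{j+1,t})$ then has conditional variance $\operatorname{diag}(\theta_j,s_{j+1})$. By (A.1) the conditional variance of $g_{j,t}$ is $\omega_j$. Rotations preserve determinants, so that of $\zeta_{j+1,t}$, given also $g_{j,t}$, is $\theta_{j+1}$.

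By induction the Gram–Schmidt residuals $\tilde g_{j,t}$ of $g_{1,t},\dots,g_{d,t}$ have variances $\omega_j$. They are independent over $j$ and $t$. By triangularity, the past of $G$ up to time $t-1$ is spanned by the $\tilde g_{i,s}$ with $s+i\le t$. The variable $G_{j,t}$ equals $\tilde g_{j,t-j+1}$ plus a combination of the $\tilde g_{i,t-j+1}$ with $i<j$, and the latter belong to this past. The innovation of $G_{j,t}$ is therefore $\tilde g_{j,t-j+1}$.

(II) Put $x_{j,t}=\zeta_{j+1,t-j}$ for $0\le j<d$. Then $x_{0,t}=w_{1,t}$, $G_{d,t}=x_{d-1,t}$ and

$$(G_{j,t},x_{j,t+1})'=R_j(x_{j-1,t},w_{j+1,t-j+1})',\qquad 1\le j<d.$$

This is a system with white input, state $(x_{1,t},\dots,x_{d-1,t})$ and strictly lower triangular transition matrix. Setting the inputs of variance $\tau$ to zero gives the density $\Pi$.

(III) Write $\theta_j=\tau^{\beta_j}$. Then $\beta_j$ is the fractional part of $-(j-1)l/d$. In particular the set $\{j:s_j=1\}$ does not depend on $\tau$. Coprimality gives $\beta_j\ne l/d$ for $j<d$. Thus $\theta_j,\omega_j,s_{j+1}$ are three distinct powers of $\tau$, with $\omega_j$ in the middle. The weight on the largest of them in (A.1) tends to zero. Each $R_j$, and hence $O$, tends to a signed permutation matrix. So $\Pi_0$ tends to a diagonal projection, which commutes with the unitary matrix $Z(z)$. ∎

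Next let $F_t^\epsilon=F_t+\sqrt\epsilon\,\eta_t$, where $\eta_t$ is independent standard white noise. Let $\Omega_\epsilon$ be the residual variance in the linear projection of $F_t^\epsilon$ onto $n$ of its lags. If $\Gamma$ denotes the variance of $Z_t=(F_t',\dots,F_{t-n}')'$, then $\Omega_\epsilon$ is the Schur complement of the lagged block in $\Gamma+\epsilon I$.

**Lemma 2.** *Let Assumption 1 hold with $q_0$ shocks, and let $0<\epsilon<1$.*

*(I) $\Omega_\epsilon\succeq\Omega[f_F+\epsilon I]\succeq\Omega+\epsilon I$.*

*(II) $\det\Omega_\epsilon\le2^{q_0}\big(4^n(q_0+1)\epsilon\big)^{r-q_0}$.*

*(III) If $1\le k<q\le r$ and $q_0\le q-k$, then $\lambda_q(\Omega_\epsilon)\le M\epsilon^a$ with $a$ as in (5).*

*Proof.* (I) Additional lags reduce the prediction error. Moreover $Du_t+\sqrt\epsilon\,\eta_t$ is uncorrelated with $Cx_t$ and with the past of $F^\epsilon$.

(II) For $q_0=r$ use $\Omega_\epsilon\preceq2I$. Otherwise, for each set $\mathcal J$ of $q_0$ rows let

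$$\pi_{\mathcal J}(z)=\det(I-zA)\det b_{\mathcal J}(z)=\det\begin{pmatrix}I-zA&-zB\\C_{\mathcal J}&D_{\mathcal J}\end{pmatrix}.$$

These polynomials have degree at most $n$ and are not all zero. Let $\mathcal J_0$ maximize their $L^2$ norm, divide all of them by this maximum, and write $\pi=\pi_{\mathcal J_0}$. By Jensen's formula the $j$-th coefficient of $\pi$ is at most $\binom nj\exp\int\log|\pi|$ in modulus. Since $\|\pi\|_2=1$,

$$\exp\int\log|\pi|^2\ge4^{-n}. \tag{A.2}$$

For $i\notin\mathcal J_0$, Laplace expansion gives a row polynomial $h_i$ with $h_ib=0$ that is supported on $\mathcal J_0\cup\{i\}$. Its entries are the $\pm\pi_{\mathcal J}$ with $\mathcal J\subset\mathcal J_0\cup\{i\}$, and its $i$-th entry is $\pm\pi$. With $L$ the lag operator, $h_i(L)F_t=0$. Therefore $h_i(L)F_t^\epsilon$ has variance at most $(q_0+1)\epsilon$. For $i\in\mathcal J_0$ put $h_i=e_i'$, for which this variance is at most $2$.

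The matrix with rows $h_i$ has determinant $\pm\pi^{r-q_0}$. Let $g$ be the density of the autoregression in (F4) for $F^\epsilon$, so that $\Omega[g]=\Omega_\epsilon$. Hadamard's inequality gives

$$|\pi|^{2(r-q_0)}\det g\le\prod_{i=1}^rh_igh_i^*.$$

Integrate the logarithm and use (F2), (A.2) and Jensen's inequality. This yields

$$\det\Omega_\epsilon\le4^{n(r-q_0)}\prod_{i=1}^r\int h_igh_i^*.$$

Each $h_i$ has degree at most $n$, so $\int h_igh_i^*$ equals the variance of $h_i(L)F_t^\epsilon$. The claim follows.

(III) Let $\lambda=\lambda_q(\Omega_\epsilon)\le2$. By (I) and (II),

$$\lambda^q\epsilon^{r-q}\le\det\Omega_\epsilon\le M\epsilon^{r-q+k},$$

so that $\lambda\le M\epsilon^{k/q}$.

For the second exponent note that $1\le\nu\le n$, since $r\le n+q_0$ and $q\le r$. Let $U$ contain $q$ leading orthonormal eigenvectors of $\Omega_\epsilon$. For $0\le i\le\nu$ let $W_i$ stack $F_0^\epsilon,U'F_1^\epsilon,\dots,U'F_i^\epsilon$, and let $\ell_i\le2$ be the smallest eigenvalue of its variance. We have $\ell_0\ge\gamma$.

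Take a unit vector $(v',w')'$, and let $s$ be the standard deviation of $v'W_{i-1}+w'U'F_i^\epsilon$. As $W_{i-1}$ involves at most $n$ lags of $F_i^\epsilon$, we have $s\ge\sqrt\lambda\|w\|$. The triangle inequality then gives

$$\sqrt{\ell_{i-1}}\,\|v\|\le s+\sqrt2\|w\|\le2s\sqrt{2/\lambda}.$$

Hence $1=\|v\|^2+\|w\|^2\le10s^2/(\lambda\ell_{i-1})$. It follows that $\ell_i\ge\lambda\ell_{i-1}/10$, and so $\ell_\nu\ge\gamma(\lambda/10)^\nu$.

On the other hand, $F_0,\dots,F_\nu$ are linear in $x_0,u_0,\dots,u_\nu$. The variance of $W_\nu$ is therefore $\epsilon I$ plus a positive semidefinite matrix of rank at most $n+(\nu+1)(q-k)$. Because $(\nu+1)k>n+q-r$, this rank is smaller than the dimension $r+\nu q$. Thus $\ell_\nu=\epsilon$ and $\lambda\le10(\epsilon/\gamma)^{1/\nu}$. ∎

The remaining lemmas transfer these bounds to the sample. Their probability statements are empty for $T\le M$, so we may assume $T$ large. Let $\tilde\Gamma$ be defined like $\hat\Gamma$, but with the true factors. Let $X_i$ have the rows $F_t'/\sqrt{T_0}$ for $t$ in block $i$, and let $X=(X_1,X_2,X_3)$.

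**Lemma 3.** *Under Assumption 1, with probability at least $1-M/T$,*

$$\tfrac12\Gamma\preceq\tilde\Gamma\preceq2\Gamma,\qquad\tfrac\gamma2I\preceq X'X\preceq2I.$$

*Proof.* Every linear combination of $Z_t$ has the form $h(L)u_t$ with $h=Q/\chi$. Here $\chi(z)=\det(I-zA)$, and $Q$ is a row polynomial of degree at most $2n$. We have $\|Q\|_2\le2^n\|h\|_2$, and the coefficients of $1/\chi$ are dominated by those of $(1-\rho z)^{-n}$. The coefficients of $h$ therefore satisfy

$$\|h_j\|\le M\|h\|_2\Big(\frac{1+\rho}2\Big)^j. \tag{A.3}$$

For each $l\ge0$ the matrices $u_tu_{t-l}'-1\{l=0\}I$ are martingale differences with mean squared Frobenius norm at most $\mu$. Their average over $S$ consecutive periods has $L^2$ norm at most $\sqrt{\mu/S}$. Negative $l$ is handled by transposition.

Now take two such combinations, with filters $h$ and $\tilde h$. By (A.3) and Minkowski's inequality, their sample covariance over $S$ periods, at any lag, deviates from its mean by at most $M\|h\|_2\|\tilde h\|_2/\sqrt S$ in $L^2$.

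Apply this to a basis of uncorrelated combinations with unit variance. Combinations in the kernel of $\Gamma$ vanish almost surely. Chebyshev's inequality then gives the first claim.

For the second claim apply the same bound to the coordinates of $F_t$ at lags $0,T_0,2T_0$. By (A.3) the means of the off-diagonal blocks of $X'X$ are exponentially small in $T_0$. Hence $\|X'X-I_3\otimes\mathbb EF_tF_t'\|\le\gamma/2$ with probability at least $1-M/T$. ∎

**Lemma 4.** *Under Assumptions 1 and 2 and for $0<\epsilon<1$, with probability at least $1-M/T-M/(N\epsilon)$,*

$$M^{-1}\lambda_j(\Omega_\epsilon)\le\lambda_j(\hat\Omega_\epsilon)\le M\lambda_j(\Omega_\epsilon),\qquad j=1,\dots,r.$$

*Proof.* We work on the event of Lemma 3. Let $\Xi_i$ be the idiosyncratic part of $Y_i$. By stationarity, $R=\mathbb E\Xi_i\Xi_i'/(NT_0)$ does not depend on $i$. Assumption 2 gives

$$\mathbb E\Big\|\frac{\Xi_i\Lambda}{N\sqrt{T_0}}\Big\|_F^2\le\frac{r\Psi}N,\qquad\mathbb E\Big\|\frac{\Xi_i\Xi_i'}{NT_0}-R\Big\|_F^2\le\frac{\mu\Psi^2}N.$$

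Put $e=\kappa\sqrt\epsilon$ for a sufficiently small $\kappa$. Outside a further event of probability at most $M/(N\epsilon)$, we have $\|S_i-X_iX_i'-R\|\le e$ for $i=1,2,3$.

We use an elementary perturbation bound. Let $W_0$ have rank $s$, smallest non-zero singular value at least $g$, and range projection $P_0$. Suppose that $\|W-W_0\|\le g/2$. The $s$ leading left singular vectors $U$ of $W$ then satisfy

$$\|(I-P_0)U\|\le2\|W-W_0\|/g. \tag{A.4}$$

Indeed, $U=WV\Sigma^{-1}$ with orthonormal $V$ and $\|\Sigma^{-1}\|\le2/g$, while $(I-P_0)W=(I-P_0)(W-W_0)$.

The matrix $X_2X_2'-X_3X_3'$ has rank $2r$ and non-zero singular values at least $\gamma/2$. Let $P$ project onto its range, which is the span of $(X_2,X_3)$. Since $R$ cancels in $S_2-S_3$, (A.4) gives $\|\hat P-P\|\le Me$. Consequently

$$\|(S_1-S_2)(I-\hat P)-X_1X_1'(I-P)\|\le Me.$$

As a Schur complement of $X'X$, the matrix $X_1'(I-P)X_1$ is at least $(\gamma/2)I$. Hence $X_1X_1'(I-P)$ has the same range as $X_1$ and non-zero singular values at least $\gamma/2$.

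Apply (A.4) again and put $H=(X_1'X_1)^{-1}X_1'\hat U$. For small $\kappa$ we obtain $\|\hat U-X_1H\|_F\le\sqrt\epsilon/2$. The singular values of $X_1H$ then lie in $[1/2,1]$. Thus

$$\|H\|+\|H^{-1}\|\le M,\qquad\frac1{T_0}\sum_{t=1}^{T_0}\|\hat F_t-H'F_t\|^2\le\epsilon .$$

Let $\mathcal H=I_{n+1}\otimes H$. The inequality $(v+w)(v+w)'\preceq2vv'+2ww'$ gives

$$\hat\Gamma\preceq2\mathcal H'\tilde\Gamma\mathcal H+M\epsilon I,\qquad\mathcal H'\tilde\Gamma\mathcal H\preceq2\hat\Gamma+M\epsilon I.$$

Together with Lemma 3 this shows

$$M^{-1}\mathcal H'(\Gamma+\epsilon I)\mathcal H\preceq\hat\Gamma+\epsilon I\preceq M\mathcal H'(\Gamma+\epsilon I)\mathcal H.$$

Schur complements are monotone and commute with block diagonal congruences. Therefore $M^{-1}H'\Omega_\epsilon H\preceq\hat\Omega_\epsilon\preceq MH'\Omega_\epsilon H$, which proves the lemma. ∎

## Appendix B. Proof of the Theorems

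### Appendix B.1. Proof of Theorem 1

Let $d$ be the number of $\omega_j$ exceeding $\delta$.

(I) The claim is trivial for $d=0$. Otherwise let $U$ contain the corresponding orthonormal eigenvectors of $\Omega$, and set $G_t=U'F_t$. The past of $G$ is contained in that of $F$, so $\Omega[f_G]\succeq\operatorname{diag}(\omega_1,\dots,\omega_d)$.

By the second decomposition, at most $\tilde q$ eigenvalues of $f_y$ exceed $\Psi$. Since $f_y\succeq\Lambda f_F\Lambda'$, at most $\tilde q$ eigenvalues of $f_F$ exceed $\delta$. By interlacing the same holds for $f_G$. No eigenvalue of $f_G$ exceeds one, so $\det(f_G/\delta)\le\delta^{-\tilde q}$. Now (F2) gives

$$\sum_{j=1}^d\log(\omega_j/\delta)\le\int\log\det(f_G/\delta)\le\tilde q\log(1/\delta).$$

As $\tilde q$ is an integer, $\tilde q\ge q_*$.

(II) After an orthogonal change of basis $\Omega$ is diagonal. Put $l=d-q_*$. Then $l\ge0$, and (4) gives $\omega_1\cdots\omega_d\le\delta^l$.

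If $l=0$, let $F_t$ be white noise with variance $\Omega$, and let $\Sigma$ collect the eigenvalues not exceeding $\delta$.

If $l\ge1$, then $d\ge1$, hence $q_*\ge1$ and $l<d$. Define $\tau\le\delta$ by $\tau^l=\omega_1\cdots\omega_d$. Give the first $d$ factors the density $\tau I+(1-\tau)\Pi$ of Lemma 1. Let the others be independent white noises whose variances are the remaining eigenvalues of $\Omega$. Put $\Sigma=\operatorname{diag}(\tau I_d,\omega_{d+1},\dots,\omega_q,0,\dots,0)$.

In both cases $f_F\preceq I$, $\Omega[f_F]=\Omega$ and $\Sigma\preceq\delta I$. Moreover $f_F-\Sigma$ is a moving average density of rank $q_*$. The claim follows from (3). ∎

### Appendix B.2. Proof of Theorem 2

(I) We build a block diagonal $q\times q$ density $\Pi$. For coprime $1\le l<d$, a block of type $(l,d)$ is the one in Lemma 1 (III). We also allow the scalar blocks $\Pi=0$, of type $(1,1)$, and $\Pi=1$, of type $(0,1)$. In all cases a block has order $d-1$, and $\tau I+(1-\tau)\Pi$ has innovation variance $\tau^{l/d}I$ on it.

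If $k\nu\le q$, then $a=1/\nu$. Take $k$ blocks of type $(1,\nu)$ and $q-k\nu$ blocks of type $(0,1)$. The total order is $n_1=k(\nu-1)$.

If $k\nu>q$, then $a=k/q$. With $g=\gcd(k,q)$, take $g$ blocks of type $(k/g,q/g)$. The total order is $n_1=q-g$.

Let $p=r-q+k$. We have $n_1+p\le n$, by the definition of $\nu$ in the first case and by (6) in the second. In both cases $\Pi$ is a projection of rank $q-k$, and

$$\Omega[\tau I+(1-\tau)\Pi]\succeq\tau^aI_q. \tag{B.1}$$

By Lemma 1 (III) we may reorder the coordinates such that $\Pi\to I_q-J$ uniformly as $\tau\to0$, where $J=\operatorname{diag}(0_{q-k},I_k)$.

To obtain $r$ strong static factors, we add lags of the first coordinate to the last $p$ positions. Define the $r\times q$ polynomial matrix

$$V(z)=\begin{pmatrix}I_q\\0\end{pmatrix}+(0,\dots,0,z,z^2,\dots,z^p)'e_1',$$

in which the column vector begins with $q-k\ge1$ zeros. Let $G_t$ be Gaussian with density $\Pi$, and let $\eta_t$ be independent standard Gaussian white noise. Set

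$$F_t^0=\frac{V(L)G_t}{\sqrt{3r}},\qquad F_t^1=\frac{V(L)(G_t+\sqrt\tau J\eta_t)}{\sqrt{3r}}.$$

Since $e_1'J=0$, the two processes differ by white noise:

$$f_{F^1}=f_{F^0}+\Sigma,\qquad\Sigma=\frac\tau{3r}\operatorname{diag}(J,0_{r-q}). \tag{B.2}$$

We now verify Assumption 1 for $\tau\le\tau_0$, where $\tau_0\le1/2$ is a small constant.

*Order and stability.* The filter $V$ needs $p$ further states, and the added white noise needs none. Both systems thus have order at most $n$ and nilpotent $A$. By (F3) the same holds for their innovation forms.

*Spectral bounds and ranks.* On the unit circle $\|V\|^2\le(1+\sqrt p)^2\le2r$, so both densities are bounded by $I$. The first $q$ rows of $V$ have the form $I+v(z)e_1'$ with $e_1'v=0$. Their inverse is the polynomial $I-v(z)e_1'$, whose squared norm is at most $2r$. Hence $F^1$ has $q$ shocks and $F^0$ has $q-k$ shocks. The $q-k$ leading eigenvalues of $f_{F^0}$ are at least $1/(6r^2)$.

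*Strong factors.* In the limit $\tau\to0$, the vector $V(L)G_t$ consists of $q-k$ independent standard white noises and $p$ lags of the first of them. Its variance thus tends to $I_r$. For small $\tau_0$ both factor variances are at least $I/(4r)\succeq\gamma I$.

It remains to bound $\omega_q$ for $F^1$. For small $\tau_0$ we have $\Pi+J\succeq I/2$, so that

$$\Pi+\tau J=(1-\tau)\Pi+\tau(\Pi+J)\succeq\tfrac12\big(\tau I+(1-\tau)\Pi\big).$$

By (F1) and (B.1), $\Omega[\Pi+\tau J]\succeq\tau^aI/2$. The filter $V$ has a polynomial left inverse and hence preserves the past. As $V(0)=(I_q,0)'$, we obtain $\omega_q\ge\tau^a/(6r)$.

Finally choose $\tau=\min(\tau_0,\Psi/N)$. Then $\omega_q\ge\kappa N^{-a}$ and $\Lambda\Sigma\Lambda'\preceq\Psi I/2$. The two models are obtained from (B.2) and (3).

(II) Choose $\epsilon$ to be a multiple of $1/N$, and $T$ sufficiently large, such that the exceptional probability in Lemma 4 is at most $\alpha$. If $\epsilon\ge1$, then $N$ is bounded in terms of $\alpha$. As $\omega_q\le1$, the alternative is then empty for large $M_\alpha$.

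Let $\epsilon<1$. On the event of Lemma 4, Lemma 2 (III) gives $\lambda_q(\hat\Omega_\epsilon)\le M\epsilon^a$ under $H_0$. Lemma 2 (I) gives $\lambda_q(\hat\Omega_\epsilon)\ge\omega/M$ under $H_1(\omega)$. Reject $H_0$ if $\lambda_q(\hat\Omega_\epsilon)>M\epsilon^a$. On this event the test is correct whenever $\omega>M^2\epsilon^a$. ∎

### Appendix B.3. Proof of Theorem 3

On the event of Lemma 4, the determinants of $\hat\Omega_\epsilon$ and $\Omega_\epsilon$ agree up to a constant factor $M_1$. Lemma 2 (II) gives $\det\hat\Omega_\epsilon\le K\epsilon^{r-q}$ for $K\ge M$. This proves (I).

By the definition of $\hat q$, Lemma 2 (I) and (F2),

$$M_1K\epsilon^{-\hat q}\ge\det(\Omega_\epsilon/\epsilon)\ge\exp\int\log\det(I+f_F/\epsilon)\ge\prod_{j=1}^q(1+\omega_j/\epsilon). \tag{B.3}$$

Taking logarithms gives (II).

If $\hat q\le q-1$, then (B.3) shows that $\omega_1\cdots\omega_q$ and $\inf_z\lambda_q(f_F(z))^q$ are at most $M_1K\epsilon$. For (III) it thus suffices to show $\omega_1\cdots\omega_q\ge\gamma^r\omega_q^m$.

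If $r\le n$, then $m=q$ and this is clear. Let $r>n$. The matrix $\mathbb EF_tF_t'-\Omega$ is positive semidefinite of rank at most $n$. Weyl's inequality gives $\omega_{r-n}\ge\gamma$. Since $r-n=q-m$, we obtain $\omega_1\cdots\omega_q\ge\gamma^{q-m}\omega_q^m\ge\gamma^r\omega_q^m$. ∎

### Appendix B.4. Proof of Theorem 4

Both models use a process $F^0$ from Appendix B.2 with $r=4$ and $\tau=\Psi/N\le\tau_0$, together with i.i.d. $\mathcal N(0,\Psi I_N)$ noise. This gives (I). The density of $\Lambda'y_t/N$ is $f_{F^0}+\tau I$.

For the first model take $(q,k,n)=(3,1,4)$ in the construction. Then $F^0$ has two shocks and $a=1/3$. By (B.2), $f_{F^0}+\tau I\succeq f_{F^1}$. By (F1), the third innovation eigenvalue is at least $\tau^{1/3}/24$.

For the second model take $(q,k,n)=(4,1,2)$. Then $F^0$ has three shocks, and $\Pi$ consists of one block of type $(1,2)$ and two of type $(0,1)$. Now $V$ is square with $I\preceq8VV^*$, so that

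$$f_{F^0}+\tau I\preceq8\,V\big(\tau I+(1-\tau)\Pi\big)V^*.$$

The matrix $V$ has a polynomial inverse and $V(0)=I$. The innovation variance of the right hand side therefore has the eigenvalues $8,8,8\sqrt\tau,8\sqrt\tau$. By (F1), the third innovation eigenvalue of $\Lambda'y_t/N$ is at most $8\sqrt\tau$. ∎
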